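# ON THE RATE OF INFORMATION GAIN WHEN THE PARAMETER CANNOT BE IDENTIFIED

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krob and v. Weizsäcker showed that Shannon information and deficiency approach complete information at the same exponential rate. We replace complete information by an arbitrary limit experiment with finitely many parameters. The possible pairs of rates are then described by one exponent $\kappa\in[1,2]$ of the limit. We characterize the limits with $\kappa=1$, for which the rates always agree. Every non-discrete limit has $\kappa\ge 3/2$. Equality holds for smooth limits and for log-concave exponential families, where a loss of $\Delta$ nats entails a deficiency $O(\Delta^{2/3})$. For two parameters we give a formula for $\kappa$. For coins with geometrically decreasing bias, the deficiency rate is determined by the dimension of a Bernoulli convolution.

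## 1 Introduction

Let $(\mathcal E_k)$ be a sequence of experiments with the same $n$ parameters. J. Krob and H. v. Weizsäcker [8] proved that capacity and deficiency converge at the same exponential rate, and that this is the rate of the worst pair of parameters. They need one hypothesis: in the limit the parameter can be identified. The explicit rates for i.i.d. observations in [14], [7] and, recently, [10] also concern this situation.

We ask what remains without that hypothesis. Observations of decreasing precision, or finer and finer readings of a single measurement, increase to a limit $\mathcal F$ which leaves the parameter uncertain. The missing Shannon information $\Delta$ and the deficiency $\delta$ relative to $\mathcal F$ still tend to zero. For which $\mathcal F$ must they have the same rate, and how far apart can the rates be otherwise?

Let $\kappa(\mathcal F)$ be the critical exponent in the inequality $\delta^\kappa\le C\Delta$. We show that it determines all possible pairs of rates, and we prove the following.

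- For every $n$, the case $\kappa=1$ is characterized by a separation property of the law of the posterior. If this law is not discrete, then $\kappa\ge3/2$ (theorem 5.1).
- For every $n$, smooth limits and a large class of exponential families satisfy $\delta\le C\Delta^{2/3}$, and the exponent is optimal (theorem 5.2).
- For $n=2$, the exponent of every limit can be read off from a concentration function (theorem 5.3).
- For independent observations the two rates can differ for arithmetic reasons, and the worst pair need not determine the deficiency rate (corollaries 5.6 and 5.7).

The best general comparison known to us is $\delta\le C\Delta^{1/2}$. It comes from Pinsker's inequality and belongs to the theory of approximate sufficiency, cf. [4], [9], [11]. For a fixed problem with two actions, J.-Y. Audibert and A.B. Tsybakov [1] obtain better exponents under a margin condition. For $n=2$ and a likelihood ratio without atoms, the upper estimate in theorem 5.3 is essentially their comparison inequality. For $n\ge3$, problems with two actions no longer determine the deficiency, and the decision boundaries can be arbitrarily dense. We replace the margin condition by an averaged estimate for convex functions.

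Section 2 introduces the information losses and section 3 contains the convex analysis. Section 4 relates $\kappa$ to exponential rates. The main results are in section 5.

**Notations.** The experiment $\mathcal F=\{P_1,\dots,P_n\}$ is fixed and the $P_i$ are not all equal. All sample spaces are standard Borel. Unless stated otherwise, expectations refer to the uniform prior. The posterior in $\mathcal F$ is a random point $Z$ of the simplex $Prob_n$, and $\nu$ is its law. We write $\|\cdot\|$ for the $\ell_1$ and total variation norms, $|\cdot|$ for the Euclidean norm, and $h(x,y)^2=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$. Recall that on $Prob_n$

$$h(x,y)^2\le\|x-y\|\le 2h(x,y),\qquad h(x,y)^2\le KL(x\|y).\tag{1}$$

Positive constants $c,C$ may depend on $\mathcal F$, but not on the approximating experiment or the decision problem. The symbol $\asymp$ means equality up to such factors.

## 2 Information losses

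A **garbling** of $\mathcal F$ is an experiment $\mathcal E=\{P_1K,\dots,P_nK\}$, where $K$ is a Markov kernel. If $T$ is its observation, its posterior is $Y=E[Z\mid T]$. Throughout, $Z'$ denotes a conditionally independent copy of $Z$ given $T$.

**Definition 2.1** *For a garbling $\mathcal E$ and a continuous convex function $\psi$ on $Prob_n$ put*
$$J_\psi(\mathcal E)=E\psi(Z)-E\psi(Y).$$
*The **Shannon loss** $\Delta(\mathcal E)=E\,KL(Z\|Y)$ is the case $\psi(z)=\sum z_i\log z_i$. The **deficiency** is $\delta(\mathcal E)=\inf_M\max_i\|P_iKM-P_i\|$, where $M$ ranges over Markov kernels.*

In the language of [8], $J_\psi$ is the difference of the $(-\psi)$-similarities of $\mathcal E$ and $\mathcal F$.

Let $\Psi$ be the class of functions $\psi(z)=\max_a\langle v_a,z\rangle$ with finitely many $v_a\in[-1,1]^n$. For $\psi\in\Psi$ let $a(z)$ be the first maximizing index, and define the regret
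$$R(z,z')=\psi(z)-\langle v_{a(z')},z\rangle .$$
Note that $0\le R(z,z')\le2\|z-z'\|$. The next two lemmas collect standard facts.

**Lemma 2.2** *For every garbling the following hold.*

*a) $\sup_\Psi J_\psi\le\delta\le n\sup_\Psi J_\psi$. Moreover $J_\psi\le3\delta$ if $\psi$ is convex and 1-Lipschitz on $(\mathbb R^n,\|\cdot\|)$.*

*b) $J_\psi\le ER(Z,Z')$ for $\psi\in\Psi$, and $Eh(Z,Z')^2\le4\Delta$.*

*c) $c\delta^2\le\Delta\le C\delta\log(C/\delta)$.*

**Proof:** a) By the randomization criterion ([9]; [15], ch. 6), $\delta$ is the supremum of the differences of Bayes risks over all priors and all finite decision problems with losses in $[-1,1]$. Each such difference equals $nJ_\psi$ for some $\psi\in\Psi$. The uniform prior produces every $J_\psi$ with $\psi\in\Psi$. A convex 1-Lipschitz function may be shifted so that $|\psi|\le1$ on $Prob_n$. Its supporting affine functions then approximate it there uniformly by members of $3\Psi$.

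b) We have $E\langle v_{a(Z')},Z\rangle=E\langle v_{a(Z')},Y\rangle\le E\psi(Y)$. The second claim follows from (1) and $h(Z,Z')\le h(Z,Y)+h(Z',Y)$.

c) The left inequality follows from a), b) and (1). For the right one, continue $u\log u$ outside $[\eta,1]$ by its tangents. The error on $[0,1]$ is at most $\eta$, so a) gives $\Delta\le n\eta+3(1+\log(1/\eta))\delta$. Take $\eta=\delta/2$, or let $\eta\to0$ if $\delta=0$. *q.e.d.*

Let $I(\mathcal E,\lambda)$ be the mutual information under the prior $\lambda$, and let $Cap(\mathcal E)=\max_\lambda I(\mathcal E,\lambda)$.

**Lemma 2.3** *For every strictly positive $\lambda$ one has $I(\mathcal F,\lambda)-I(\mathcal E,\lambda)\asymp\Delta(\mathcal E)$. If all priors attaining $Cap(\mathcal F)$ are strictly positive, then also*
$$Cap(\mathcal F)-Cap(\mathcal E)\asymp\Delta(\mathcal E).$$

**Proof:** Let $\theta$ be the parameter and $X$ the observation in $\mathcal F$. The first difference is $\Delta_\lambda=I(\theta;X\mid T)\ge0$. It is concave in $\lambda$, since $I(\theta;X\mid T)\ge I(\theta;X\mid T,U)$ for a Markov chain $U\to\theta\to X\to T$. Hence
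$$n(\min_i\lambda_i)\Delta\le\Delta_\lambda\le n\Delta .$$
This proves the first claim and bounds the capacity gap by $n\Delta$.

By compactness there is $\eta>0$ such that $I(\mathcal F,\lambda)\le Cap(\mathcal F)-\eta$ whenever $\min_i\lambda_i<\eta$. If $\lambda$ attains $Cap(\mathcal E)$, the gap equals $Cap(\mathcal F)-I(\mathcal F,\lambda)+\Delta_\lambda$, which is at least $\min(\eta,n\eta\Delta)$. Finally $\Delta\le\log n$. *q.e.d.*

The condition on the priors holds for complete information, and always for $n=2$. Whenever it holds, our statements about $\Delta$ are also statements about capacity.

Many of our examples of garblings confuse pairs of posteriors.

**Lemma 2.4** *Let $\pi$ be a measure on $Prob_n\times Prob_n$ whose marginals $\pi_1,\pi_2$ are both at most $\nu$. Suppose that, for some $i$, the coordinates $x_i,y_i$ lie $\pi$-almost everywhere in a fixed interval of length $l$. Then there is a garbling with*
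$$\Delta\le\int h(x,y)^2\,d\pi,\qquad \delta\ge\frac1{4l}\int(x_i-y_i)^2\,d\pi .$$

**Proof:** Define a joint law as follows. With intensity $\pi$, put $T=(x,y)$ and let $Z$ be $x$ or $y$ with equal probabilities. With intensity $\nu-(\pi_1+\pi_2)/2$, put $Z=z$ and $T=(z,z)$. Then $Z$ has law $\nu$, and the conditional law of $T$ given $Z$ defines a garbling with
$$J_\psi=\int\Big(\frac{\psi(x)+\psi(y)}2-\psi\big(\frac{x+y}2\big)\Big)d\pi .$$
For the Shannon loss, the inequality $KL\le\chi^2$ bounds the integrand by $\sum_j\frac{(x_j-y_j)^2}{2(x_j+y_j)}\le h^2$.

For $\tau\in[0,1]$ the function $\psi(z)=|z_i-\tau|$ belongs to $\Psi$. As a function of $\tau$, its integrand is a tent of area $(x_i-y_i)^2/4$ supported between $x_i$ and $y_i$. Average over $\tau$ in the given interval. *q.e.d.*

## 3 Two properties of convex functions

Part a) below says that a displacement of size $r$ causes an average regret of order $r^2$, however many actions there are. It is related to the estimates of near-singular sets by G. Carlier, A. Delalande and Q. Mérigot [3]. We need a form which is uniform over very thin boxes. Part b) constructs a decision problem which is sensitive in many places at once. The idea of testing with a Brenier potential is taken from transport proofs of isoperimetric inequalities, in particular from D. Serre [12].

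**Proposition 3.1** *a) Let $B=\prod_{j=1}^d[-b_j,b_j]$ and $0<3\sqrt d\,r\le\min_j b_j$. Let $F$ be the maximum of finitely many $C^2$ functions $F_a$ on $3B$ with*
$$|\partial_jF_a|\le Mb_j,\qquad|\partial_j\partial_lF_a|\le M .$$
*Then there is a continuous $G\ge0$ on $B$, with mean value at most $C_dMr^2$, such that*
$$F(u')-F_a(u')\le G(u)+2\big(F(u'')-F_a(u'')\big)$$
*for all $a$, all $u\in B$ and all $u',u''$ within distance $r$ of $u$.*

*b) Let $A\ge1$, and let $(p_Q)$ be a probability vector indexed by finitely many cubes of the grid of side $r$ in $\mathbb R^d$. There is a convex 1-Lipschitz function $\phi$ on $\mathbb R^d$ such that*
$$E\phi(W)-\phi(EW)\ge c_{A,d}\;r\,p_Q^{1/d}$$
*for every random vector $W$ with $EW\in Q$, $|W-EW|\le Ar$ and $Cov(W)\ge A^{-1}r^2\,Id$.*

**Proof:** a) Add $dM|u|^2/2$ to every $F_a$. This leaves $F-F_a$ unchanged, makes all the functions convex, and gives $|\partial_jF_a|\le(1+3d)Mb_j$. Put $s=3\sqrt d\,r$ and
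$$\Sigma(u)=\sum_j\big(F(u+se_j)+F(u-se_j)-2F(u)\big).$$
For an $L$-Lipschitz function $f$ of one variable, cancellation gives
$$\int_{-b}^b\big(f(t+s)+f(t-s)-2f(t)\big)dt\le2Ls^2 .$$
So $\Sigma$ has mean value at most $d(1+3d)Ms^2$ on $B$.

Fix $u$, and subtract from all the functions an affine function supporting $F$ at $u$. Then $F\ge0=F(u)$, and $F\le\Sigma(u)$ at the points $u\pm se_j$. Their convex hull contains the ball of radius $3r$ about $u$, so $F\le\Sigma(u)$ at $u'$ and at $2u''-u'$. By convexity,
$$F_a(u')\ge2F_a(u'')-F_a(2u''-u')\ge-2\big(F(u'')-F_a(u'')\big)-\Sigma(u).$$
Thus $G=2\Sigma$ has the required properties.

b) Let $\mu$ be the mixture of the uniform laws on the cubes, with weights $p_Q$. By Brenier's theorem [2] there is a convex $\phi$ whose gradient maps $\mu$ to the uniform law on the unit ball. Passing to the supremum of its tangent planes of slope at most 1, we may take $\phi$ finite and 1-Lipschitz on $\mathbb R^d$.

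Let $y=EW$, $\Gamma=Cov(W)$ and $\gamma=E\phi(W)-\phi(y)$. Let $\phi_0\ge0$ be $\phi$ minus a supporting affine function at $y$. For $|w|\le r/A^2$, the weight $V=1+\langle\Gamma^{-1}w,W-y\rangle$ satisfies
$$0\le V\le2,\qquad EV=1,\qquad E[VW]=y+w .$$
Jensen's inequality gives $0\le\phi_0(y+w)\le2\gamma$. Hence $\nabla\phi$ maps the ball of radius $r/(2A^2)$ about $y$ into a ball of radius $4A^2\gamma/r$. The first ball has $\mu$-measure at least $cp_Q$. Therefore $cp_Q\le(4A^2\gamma/r)^d$. *q.e.d.*

## 4 Increasing sequences

**Definition 4.1** *The **exponent** $\kappa=\kappa(\mathcal F)$ is the infimum of those $\alpha>0$ for which there is a constant $C$ with $\delta(\mathcal E)^\alpha\le C\Delta(\mathcal E)$ for all garblings $\mathcal E$.*

Lemma 2.2 gives $\kappa\le2$. Erasing the observation with probability $p$ gives $\delta\asymp\Delta\asymp p$, so $\kappa\ge1$. The value 1 means that $\delta$ and $\Delta$ are exponentially equivalent, in the sense of [8], on the class of garblings.

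Write $\mathcal E_k\uparrow\mathcal F$ if each $\mathcal E_k$ is a garbling of $\mathcal E_{k+1}$ and of $\mathcal F$, and $\delta(\mathcal E_k)\to0$. By martingale convergence, the restrictions of $\mathcal F$ to a generating filtration have this property.

**Proposition 4.2** *Let $0<\rho<1$. There is a sequence $\mathcal E_k\uparrow\mathcal F$ with*
$$\limsup_k\sqrt[k]{\delta(\mathcal E_k)}=\rho,\qquad\limsup_k\sqrt[k]{\Delta(\mathcal E_k)}=\sigma$$
*if and only if $\rho^\kappa\le\sigma\le\rho$.*

**Proof:** Necessity follows from the definition and lemma 2.2 c).

For $0<\alpha<\kappa$ there are garblings along which $\Delta/\delta^\alpha\to0$. Along them $\Delta\to0$, and hence $\delta\to0$. We can therefore choose garblings $\mathcal G_l$, $l\ge1$, whose losses satisfy
$$0<\delta_l\le\rho^{l^2},\qquad\Delta_l\le\delta_l^{\kappa-1/(2l)} .$$
Put $k_l=\lceil\log\delta_l/\log\rho\rceil\ge l^2$, and let $\mathcal G_0$ be the trivial experiment.

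In $\mathcal E_k$, an index $l\ge0$ is drawn with probability $2^{-l-1}$ and reported. If $l\ge1$, one observes $\mathcal G_l$ when $k\le k_l$, and $\mathcal F$ otherwise. If $l=0$, one observes $\mathcal F$ erased with probability $\sigma^k$. This sequence increases, and
$$J_\psi(\mathcal E_k)=\tfrac12\sigma^kJ_\psi(\mathcal G_0)+\sum_{l\ge1:\,k_l\ge k}2^{-l-1}J_\psi(\mathcal G_l).$$
By lemma 2.2 a), $\delta(\mathcal E_k)\le C\rho^k$ and $\delta(\mathcal E_{k_l})\ge c2^{-l}\rho^{k_l}$. The smallest index in the sum tends to infinity with $k$, so
$$c\sigma^k\le\Delta(\mathcal E_k)\le C\sigma^k+C\rho^{(\kappa-o(1))k}.$$
Both rates are as required. *q.e.d.*

## 5 Computing exponents and rates

We first determine the limits for which the two rates always agree. For $x\ne y$ in $Prob_n$, consider the closed $\|\cdot\|$-balls of radius $\|x-y\|^2/(8n)$ about $x$ and $y$. Let $m(x,y)$ be the smaller of their $\nu$-measures.

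**Theorem 5.1** *a) One has $\kappa=1$ if and only if for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that*
$$h(x,y)^2\ge c_\varepsilon\,\|x-y\|\,\big(m(x,y)\|x-y\|\big)^\varepsilon\qquad\text{for all }x\ne y.\tag{2}$$

*b) If $\nu$ is not purely atomic, then $\kappa\ge3/2$.*

*c) Suppose that $\nu$ is purely atomic and that, for every $\varepsilon>0$, its distinct atoms satisfy*
$$\|x-y\|\ge c_\varepsilon\min(\nu\{x\},\nu\{y\})^\varepsilon.\tag{3}$$
*Then $\kappa=1$. If the $P_i$ are mutually equivalent with bounded likelihood ratios, this condition is also necessary.*

**Proof:** a) Let $\kappa=1$. Fix $x,y$ with $m=m(x,y)>0$ and put $t=\|x-y\|$. Let $\pi$ be $m$ times the product of the normalized restrictions of $\nu$ to the two balls. Choose $i$ with $|x_i-y_i|\ge t/n$.

The balls have radius at most $t/(4n)$. So pairs $(x',y')$ from them satisfy $|x_i'-y_i'|\ge t/(2n)$, and these coordinates lie in a fixed interval of length $2t$. By (1),
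$$h(x',y')\le h(x,y)+2t/\sqrt{8n}\le2h(x,y).$$
Lemma 2.4 gives a garbling with $\delta\ge cmt$ and $\Delta\le4mh(x,y)^2$. Now $\delta^{1+\varepsilon}\le C_\varepsilon\Delta$ implies (2).

Conversely, assume (2). Given a garbling, put $t=E\|Z-Z'\|$. By lemma 2.2, $\delta\le2nt$, so we may assume $t>0$. Divide $Prob_n$ into $N\le Ct^{-2(n-1)}$ cells of diameter at most $(t/4)^2/(8n)$. Call a cell light if its measure is below $t/(16N)$.

The event that $Z$ or $Z'$ lies in a light cell contributes at most $t/4$ to $E\|Z-Z'\|$. So does the event $\|Z-Z'\|<t/4$. Outside these events $m(Z,Z')\ge t/(16N)$, and hence $m(Z,Z')\|Z-Z'\|\ge ct^{2n}$. Consequently
$$4\Delta\ge Eh(Z,Z')^2\ge c'_\varepsilon\,t^{1+2n\varepsilon},$$
and $\kappa=1$.

b) The non-atomic part of $\nu$ has a nonzero restriction $\nu_0$ to some compact subset of the relative interior of a face of $Prob_n$. On this set $h^2\le C\|x-y\|^2$. Divide it into finitely many pieces $D$ of diameter less than $\eta<1/2$, and put
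$$\pi_0=\sum_{D:\,\nu_0(D)>0}\frac{\nu_0|_D\otimes\nu_0|_D}{\nu_0(D)} .$$
This measure has marginals $\nu_0$ and does not charge the diagonal. Since $\sum j^{-2}<\infty$, there is $r=2^{-j}<\eta$ such that the pairs with $r\le\|x-y\|<2r$ have mass at least $c/j^2$. Here $c$ does not depend on $\eta$.

Each such pair has a coordinate with $|x_i-y_i|\ge r/n$, and $x_i,y_i$ lie together in one of the $O(1/r)$ intervals $[2lr,(2l+4)r]$. Fixing suitable $i$ and $l$, we obtain $\pi\le\pi_0$ of mass $c'r/j^2$ to which lemma 2.4 applies. It yields
$$\delta\ge cr^2/j^2,\qquad\Delta\le Cr^3/j^2 .$$
Letting $\eta\to0$ proves $\kappa\ge3/2$.

c) By (3) with $\varepsilon=1/(2n)$ and a volume comparison, at most $C\eta^{-1/2}$ atoms have mass $\ge\eta$. Summing dyadically, the atoms of mass below $\eta$ have total mass at most $C\sqrt\eta$.

Let $t=E\|Z-Z'\|$ and $\eta=ct^2$ with $c$ small. The event that $Z$ or $Z'$ is such an atom contributes at most $t/2$ to $E\|Z-Z'\|$. Outside it, (1) and (3) give $h(Z,Z')^2\ge c'_\varepsilon t^{2\varepsilon}\|Z-Z'\|$. As in a), $\kappa=1$.

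Conversely, let $\kappa=1$ and let the likelihood ratios be bounded. By b), $\nu$ is purely atomic. On its support $h^2\le C\|x-y\|^2$, so (2) implies (3). *q.e.d.*

For complete information $\nu$ has $n$ atoms and every experiment is a garbling. Thus c) contains the equality of the capacity and deficiency rates in [8]. It also covers all finite sample spaces. It covers finite families of Poisson laws too, because there the masses of the atoms decrease factorially and their distances only exponentially.

Next we show that the bound in b) is attained in common continuous models.

**Theorem 5.2** *Assume one of the following.*

*(i) The measure $\nu$ is carried by a compact subset of an embedded $C^2$ submanifold of $\mathbb R^n$ of dimension $d\ge1$, and has a bounded density with respect to surface measure.*

*(ii) The $P_i$ have Lebesgue densities $p_i(x)=c_ie^{\langle\theta_i,x\rangle}p(x)$ on $\mathbb R^d$, and $p_i(x)\le C(1+|x|)^{-d-1}$.*

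*Then $\kappa=3/2$, and every garbling satisfies*
$$\delta\le C\Delta^{2/3}.$$

Condition (ii) includes all finite Gaussian shift experiments and, more generally, all finite subfamilies of log-concave exponential families.

**Proof:** In both cases $\nu$ has no atoms, so $\kappa\ge3/2$. Fix $\psi\in\Psi$. Since $R\le4h$, lemma 2.2 b) gives
$$J_\psi\le E\big[R(Z,Z');\,h(Z,Z')\le t\big]+16\Delta/t .$$
We shall bound the first term by $Ct^2$ for $t\le t_0$, uniformly in $\psi$. The theorem then follows by taking $t=\Delta^{1/3}$, the cases $\Delta=0$ and $\Delta>t_0^3$ being trivial.

(i) Cover the compact set by finitely many sets $z(B)$, where $B=[-1,1]^d$ and $z$ is a $C^2$ chart defined near $3B$. Let $u\in B$ and let $t$ be small. A point $z'$ of the support with $\|z(u)-z'\|\le2t$ has the form $z(u'')$ with $|u''-u|\le Ct$.

Apply proposition 3.1 a) to $F_a=\langle v_a,z(\cdot)\rangle$, with $r=Ct$, $u'=u$ and $a=a(z')$. It gives $R(z(u),z')\le G(u)$. The density of $\nu$ in the chart is bounded, so integration gives the claim.

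(ii) Here the posterior comes close to the boundary of the simplex, and the coordinates have to be rescaled. The posterior is $z(x)$, with $z_i(x)$ proportional to $c_ie^{\langle\theta_i,x\rangle}$. Let $Q$ be a cube of the unit grid, and consider points
$$x\in Q,\qquad x'\in\mathbb R^d,\qquad h(z(x),z(x'))\le t .$$
Since $\sum_Q\sup_Q\max_ip_i<\infty$, it suffices to bound $R(z(x),z(x'))$ by a function of $x$ whose integral over $Q$ is at most $Ct^2$, with $C$ independent of $Q$.

Let $x_0$ be the centre of $Q$ and $w=z(x_0)$. Relabel so that $w_1\ge\dots\ge w_n$, and put $\ell_i(x)=\langle\theta_i-\theta_1,x-x_0\rangle$. Then $z_i\asymp w_i$ on $Q$, and everywhere
$$z_i/z_1=(w_i/w_1)e^{\ell_i}.$$
Call $i$ active if $w_i\ge\Lambda t^2$, where $\Lambda$ is a large constant. Choose $t_0^2\le1/(n\Lambda)$, so that the index 1 is active. For active $i$,
$$\big|\sqrt{z_i(x')/z_i(x)}-1\big|\le Ct/\sqrt{w_i}\le1/2 .$$
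Hence $z_1(x),z_1(x')\ge c$, and for active $i$
$$|\ell_i(x')-\ell_i(x)|\le C_0t/\sqrt{w_i},\tag{4}$$
with $C_0$ independent of $\Lambda$. For inactive $i$, both $z_i(x)$ and $z_i(x')$ are at most $C\Lambda t^2$.

Go through the active indices in increasing order, and keep $i$ if $\ell_i$ is not in the linear span of its predecessors. Let $i_1<\dots<i_q$ be the indices kept, and put $u_j=\sqrt{w_{i_j}}\,\ell_{i_j}$. For active $i$,
$$\ell_i=\sum_{j:\,i_j\le i}c_{ij}\,u_j/\sqrt{w_{i_j}} .$$
The coefficients $c_{ij}$ are bounded, since there are only finitely many orderings of the $\theta_i$. Define
$$F_a(u)=\sum_{i\text{ active}}v_{a,i}\,(w_i/w_1)\,e^{\ell_i},\qquad b_j=C_1\sqrt{w_{i_j}},$$
where $C_1\ge1$ bounds all $|\ell_i|$ on $Q$. Then $u(Q)\subset B=\prod[-b_j,b_j]$, and the active $\ell_i$ are uniformly bounded on $3B$.

The variable $u_j$ occurs only in terms with $w_i\le w_{i_j}$. Therefore $|\partial_jF_a|\le Cb_j$ and $|\partial_j\partial_lF_a|\le C$ on $3B$. By (4), $|u(x')-u(x)|\le r$ with $r=\sqrt d\,C_0t$. If $\sqrt\Lambda\ge3dC_0$, then $3\sqrt q\,r\le\min b_j$, and proposition 3.1 a) applies.

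At both $x$ and $x'$ we have $\langle v_a,z\rangle/z_1=F_a(u)+O(t^2)$, uniformly in $a$. So $a=a(z(x'))$ satisfies $F(u(x'))-F_a(u(x'))\le Ct^2$. The proposition now gives
$$R(z(x),z(x'))\le G(u(x))+Ct^2 .$$
If $q=0$, the $F_a$ are constants and this holds with $G=0$. Otherwise $(\ell_{i_1},\dots,\ell_{i_q})$ is one of finitely many surjective linear maps of $x-x_0$. The image under $u$ of Lebesgue measure on $Q$ therefore has density at most $C/vol(B)$. Hence $\int_QG(u(x))dx\le Ct^2$. *q.e.d.*

For two parameters no regularity is needed. Let $L=\log(Z_1/Z_2)$, and let $\mu$ be the image of the measure $P_1\wedge P_2$ under $L$. Define the two-sided concentration function and its exponent by
$$\omega(r)=\sup_{\tau\in\mathbb R}\min\big\{\mu[\tau-r,\tau),\ \mu(\tau,\tau+r]\big\},\qquad s=\liminf_{r\to0}\frac{\log\omega(r)}{\log r}\in[0,\infty].$$
If $\mu$ has no atoms, $\omega(r)$ agrees with $\sup_\tau\mu[\tau,\tau+r]$ up to a factor 2.

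**Theorem 5.3** *For $n=2$,*
$$\kappa=1+\frac1{1+s}.$$

**Proof:** Write $g(u)=e^u/(1+e^u)$, so that $Z_1=g(L)$, and identify posteriors with their logits. On $[\tau-1,\tau+1]$ we have, with $\gamma=g'(\tau)$ and absolute constants,
$$\mu\asymp\gamma\nu,\qquad|g(u)-g(v)|\asymp\gamma|u-v|,\qquad h^2\le C\gamma(u-v)^2.\tag{5}$$
Let $0<r\le1$. If the logits of $x$ and $y$ differ by at least $r/2$, then $|\log(x_i/y_i)|\ge r/4$ for some $i$. Hence
$$h(x,y)^2\ge\tanh(r/16)\,|x_1-y_1|.\tag{6}$$

Up to an affine function, each $\psi\in\Psi$ is a nonnegative combination, of total weight at most 4, of functions $(z_1-\zeta)_+$ with $\zeta=g(\tau)$. Fix one of these and call its loss $J$. By symmetry we may assume $\mu(\tau,\tau+r]\le\omega(r)$. Put $\zeta'=g(\tau+r/2)$. Since $E(Y_1-\zeta)_+\ge E[Z_1-\zeta;\,Y_1>\zeta']$,
$$J\le E[Z_1-\zeta;\,Z_1>\zeta,\ Y_1\le\zeta']+E[\zeta-Z_1;\,Z_1\le\zeta,\ Y_1>\zeta'].$$
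By (5), the part with $\tau<L\le\tau+r$ is at most $Cr\omega(r)$. On the rest of these two events the logits of $Z$ and $Y$ differ by at least $r/2$. There we also have $|Z_1-\zeta|\le3|Z_1-Y_1|$, because $\zeta'-\zeta\le e^{1/2}(g(\tau+r)-\zeta')$. By (6) and (1),
$$\delta\le C\big(r\omega(r)+\Delta/r\big).$$
For $0\le s'<s$, the choice $r=\Delta^{1/(2+s')}$ gives $\kappa\le(2+s')/(1+s')$. Together with $\kappa\le2$ this proves the upper bound.

For the lower bound we may assume $s<\infty$. Let $s<s'<\infty$. For arbitrarily small $r_0$ there is $\tau$ such that $[\tau-r_0,\tau)$ and $(\tau,\tau+r_0]$ both have $\nu$-measure at least $cr_0^{s'}/\gamma$. Couple this amount of mass from the two sides.

As in theorem 5.1 b), for some $r=2^{-j}\le2r_0$ a fraction $c/j^2$ of the pairs satisfies $r\le v-u<2r$. These pairs straddle $\tau$, so they lie in $[\tau-2r,\tau+2r]$. Retain mass $cr^{s'}/(\gamma j^2)$ of them. Lemma 2.4 and (5) give
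$$\delta\ge cr^{1+s'}/j^2,\qquad\Delta\le Cr^{2+s'}/j^2 .$$
Thus $\kappa\ge(2+s')/(1+s')$. *q.e.d.*

**Example 5.4** Two distinct normal laws on the line have $\kappa=3/2$ if their variances agree. Otherwise $L$ is quadratic in the observation, so $s=1/2$ and $\kappa=5/3$. Every value in $[1,2]$ occurs. Indeed, for $0\le s<\infty$ take atoms of $\mu$ of mass $cj^{-2}2^{-js}$ at the points $2^{-j}$, and complete $P_1,P_2$ by mutually singular parts.

The sequences in proposition 4.2 were built for the purpose. We now show that different rates also arise from independent observations.

Let $d=n-1$. Let $\mathcal F$ be an infinite product of experiments, each with mutually equivalent laws, and let $\mathcal E_k$ be the product of the first $k$ factors. Let $\eta_j\in\mathbb R^d$ be the vector of log-likelihood ratios of the $j$-th factor against the parameter $n$. Assume that for some $A$ and some $0<\beta<1$
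$$|\eta_j|\le A\beta^j,\qquad Cov_{P_n}(\eta_j)\ge A^{-1}\beta^{2j}\,Id.\tag{7}$$
Put $S=\sum_j\eta_j$. Let $N_q(r)$ be the $\ell_q$ norm of the numbers $P_n\{S\in Q\}$, where $Q$ runs through the grid of side $r$.

**Theorem 5.5** *Under (7), for large $k$ and $r=\beta^k$,*
$$\Delta(\mathcal E_k)\asymp r^2,\qquad c\,r\,N_{d/(d-1)}(r)\le\delta(\mathcal E_k)\le C\,r^{2-d}N_\infty(r).$$
*In particular, $\delta(\mathcal E_k)\asymp rN_\infty(r)$ for $n=2$.*

**Proof:** Let $S_k=\sum_{j\le k}\eta_j$, and let $z(u)$ be the probability vector proportional to $(e^{u_1},\dots,e^{u_d},1)$. Then $Z=z(S)$ and $Y=z(S_k)$. We identify posteriors with their first $d$ coordinates. The map $z$ is a diffeomorphism onto its image, $S$ and $S_k$ stay in a bounded set, and $|S-S_k|\le Cr$.

The density of $\frac1n\sum P_i$ with respect to $P_n$ is bounded above and below. The same holds conditionally on the first $k$ observations. By (7), the conditional covariance of $S$ is therefore at least $cr^2Id$. Since
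$$Z-Y=Dz(S_k)(S-S_k)+O(r^2),$$
the same is true of $Z$ for large $k$. Also $|Z-Y|\le Cr$. Hence $\Delta\asymp E|Z-Y|^2\asymp r^2$.

For the lower bound, let $a_Q$ be the probability that $Y\in Q$. Apply proposition 3.1 b) to the conditional laws of $Z$, with $p_Q$ proportional to $a_Q^{d/(d-1)}$. For $d=1$, put all the weight on a most probable cube. By lemma 2.2 a),
$$3\delta\ge J_\phi\ge cr\sum_Qa_Qp_Q^{1/d}=cr\,\|(a_Q)\|_{d/(d-1)} .$$
Each cube for $S$ is compatible with boundedly many cubes for $Y$, and conversely. So the last norm is comparable to $N_{d/(d-1)}(r)$.

For the upper bound, write $Z'=z(S')$, where $|S'-S|\le Cr$. Let $U$ be independent and uniform on the ball of radius $r$. Apply proposition 3.1 a) to $F_a=\langle v_a,z(\cdot)\rangle$ on a large fixed cube, with radius $(C+1)r$, $u=S+U$, $u'=S$ and $u''=S'$. It gives $R(Z,Z')\le G(S+U)$. The density of $S+U$ is at most $Cr^{-d}N_\infty(r)$, and $\int G\le Cr^2$. Lemma 2.2 completes the proof. *q.e.d.*

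The first consequence is that the worst pair principle of [8] fails for incomplete limits.

**Corollary 5.6** *There is a product experiment with three parameters for which $\delta(\mathcal E_k)\ge c\,12^{-k}$, while for each pair of parameters the deficiency is of order $24^{-k}$. The Shannon loss is of order $36^{-k}$, both for the whole experiment and for each pair.*

**Proof:** Take $\beta=1/6$, $\theta_1=(1,2)$, $\theta_2=(3,1)$ and $\theta_3=0$. Under the parameter $i$, let the $j$-th observation $\xi\in\{-1,1\}^2$ have probabilities proportional to $\exp(\beta^j\langle\theta_i,\xi\rangle)$. Condition (7) holds for the whole experiment and for each pair. Each $P_i$ is comparable to the uniform product measure.

The law of $S$ is carried by $O(4^k)$ cubes of side $\beta^k$. Hence $N_2(\beta^k)\ge c2^{-k}$.

For a pair of parameters, the log-likelihood ratio is a constant plus $\sum\beta^jt_j$. The digits $t_j$ range over $\{\pm1,\pm3\}$ or over $\{\pm2,\pm4\}$. Two digit sequences which first differ at place $j$ have sums at least $(2-8/5)\beta^j$ apart. Hence $N_\infty(\beta^k)\asymp4^{-k}$. Now apply theorem 5.5. *q.e.d.*

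Finally we toss coins. The Bernoulli convolution $\nu_\beta$ is the law of $\sum_{j\ge1}\pm\beta^j$ with independent fair signs. Put $\omega_\beta(r)=\sup_\tau\nu_\beta[\tau,\tau+r]$. The number $s(\beta)=\lim_{r\to0}\log\omega_\beta(r)/\log r$ is the $L^\infty$ dimension of $\nu_\beta$. The limit exists by subadditivity, since conditioning on the first $k$ signs gives $\omega_\beta(\beta^{k+l})\le C\omega_\beta(\beta^k)\omega_\beta(\beta^l)$.

**Corollary 5.7** *Toss independent coins, the $j$-th with log-odds $\beta^j$ under $P_1$ and $-\beta^j$ under $P_2$. Then*
$$\lim_{k\to\infty}\sqrt[k]{Cap(\mathcal F)-Cap(\mathcal E_k)}=\beta^2,\qquad\lim_{k\to\infty}\sqrt[k]{\delta(\mathcal E_k)}=\beta^{1+s(\beta)} .$$
*The rates agree for all $\beta\in[1/2,1)$ outside a set of Hausdorff dimension zero which contains no rational number. They differ if $\beta<1/2$, and also if $1/\beta$ is a Pisot number in $(1,2)$.*

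**Proof:** Here $\eta_j=\pm\beta^j$, and $P_2$ is comparable to fair coin tossing. So $N_\infty\asymp\omega_\beta$, and the limits follow from theorem 5.5 and lemma 2.3.

For $\beta\le1/2$ one has $\omega_\beta(\beta^k)\asymp2^{-k}$, and the second limit is $\beta/2$. For $\beta\in(1/2,1)$ outside an exceptional set of the stated kind, P. Shmerkin ([13], theorem 1.5) proved that $\omega_\beta(r)\le C_\varepsilon r^{1-\varepsilon}$ for all $\varepsilon>0$. This gives $s(\beta)=1$.

In the Pisot case, A.M. Garsia [5] proved that the entropy $H_k$ of the $k$-th partial sum satisfies $\lim H_k/k<\log(1/\beta)$. That sum has an atom of mass at least $e^{-H_k}$. Thus $\omega_\beta(\beta^k)\ge ce^{-H_k}$, and $s(\beta)<1$. *q.e.d.*

**Example.** For $\beta=(\sqrt5-1)/2$, T.-Y. Hu [6] showed that the least local dimension of $\nu_\beta$ is $\log2/\log(1/\beta)-1/2$. This bounds $s(\beta)$ from above, so the deficiency rate is at least $\sqrt\beta/2$. Comparison with nearby rational values shows that the deficiency rate is neither continuous nor monotone in $\beta$.

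| $\beta$ | $1/3$ | $1/2$ | $3/5$ | $(\sqrt5-1)/2$ | $5/8$ |
|---|---|---|---|---|---|
| capacity rate | 0.1111 | 0.25 | 0.36 | 0.3820 | 0.3906 |
| deficiency rate | 0.1667 | 0.25 | 0.36 | $\ge$ 0.3930 | 0.3906 |

For $n\ge3$ we have no formula for $\kappa$ which covers every limit, and the two bounds in theorem 5.5 need not match. By corollary 5.6, an exact deficiency rate for such products cannot be the maximum of the rates of the pairs.
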